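\documentclass[a4paper,10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\const}{\mathrm{const}\,}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\sfa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}
\newcommand{\sfp}{\mathsf p}

\begin{document}

\title{Eigenvector correlations of all orders at separated bulk points\\ in the single ring model and its deformations}
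\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the $n$-point eigenvector correlation functions of $X=A+UT$ for every $n$, where $U$ is Haar unitary and $A,T$ are bounded deterministic matrices. The result holds at bulk points whose mutual distances are of order one and which satisfy explicit non-degeneracy conditions. It is pointwise, with error $O(1/N)$, and expresses the correlation functions through one triangular matrix equation. For biunitarily invariant matrices with prescribed, bounded singular values whose limiting law is not a point mass, the conditions hold at all distinct points of the open ring. There the $n$-point function follows from a rational recursion whose only input is the radial distribution function of the eigenvalues. The first step of the recursion is the two-point formula that Nowak and Tarnowski obtained from planar diagrams.
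\end{abstract}

\section{Introduction}

The eigenvalues of a non-normal matrix say little about its response to perturbations, or about the short-time behavior of the dynamics it generates. Both depend on the angles between eigenvectors~\cite{TE}. Chalker and Mehlig~\cite{CM} began the statistical study of these angles by computing the mean overlaps $\Tr P_\lambda P_{\lambda'}^*$ in the complex Ginibre ensemble. Here $P_\lambda=rl^*/(l^*r)$ is the spectral projection of a simple eigenvalue $\lambda$, with right eigenvector $r$ and left eigenvector $l$.

Nowak and Tarnowski~\cite{NT} extended this calculation to unitarily invariant ensembles. By summing planar diagrams for two regularized resolvents they obtained a Bethe--Salpeter equation. For biunitarily invariant matrices it gives the two-point function
\begin{equation}\label{NT}
O_2(z_1,z_2)=\frac1{\pi^2}\,\partial_{\bar z_1}\partial_{z_2}\,\frac1{F_1-F_2}\left[\frac{F_1(1-F_1)}{z_1(\bar z_1-\bar z_2)}+\frac{F_2(1-F_2)}{\bar z_2(z_1-z_2)}\right],
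\end{equation}
where $F_i$ is the limiting fraction of eigenvalues of modulus at most $|z_i|$. Bousseyroux~\cite{Bou} recently rederived and extended the two-point equation using replicas. Both derivations are formal: the regularization is removed only after $N\to\infty$.

Much has since been proved about one or two eigenvalues. The law of the diagonal overlap is known for Ginibre matrices~\cite{BD,F18} and is universal for matrices with independent entries~\cite{Osm}. Microscopic mean overlaps are known for Ginibre matrices~\cite{ATTZ}, and there are exact results for the spherical and truncated unitary ensembles~\cite{Dub}.

Less is known about higher invariants, a question raised in~\cite{NT}. The closest work is that of Crawford and Rosenthal~\cite{CR}. For the complex Ginibre ensemble they found the limits at separated points of
\begin{equation}\label{On}
O_n(z_1,\dots,z_n)=\Big\langle\frac1N\sum_{\lambda_1,\dots,\lambda_n}\Tr\big(P_{\lambda_1}P_{\lambda_2}^*\cdots P_{\lambda_{n-1}}P_{\lambda_n}^*\big)\prod_{i=1}^n\delta(z_i-\lambda_i)\Big\rangle ,\qquad n\text{ even},
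\end{equation}
and showed that products of such traces factorize. Eynard and Orantin~\cite{EO} had found a related structure in the formal two-matrix model. The proof in~\cite{CR} uses the independence of the entries above the diagonal in the Schur form, which is special to the Gaussian weight.

We solve this problem for
\[
X=A+UT,\qquad U\text{ Haar distributed on }U(N),\quad A,T\text{ deterministic}.
\]
The case $A=0$ is the single ring model~\cite{GKZ}, because $U_1\Sigma U_2$ is unitarily conjugate to $U_2U_1\Sigma$. For its deformations see~\cite{HZ}. We treat a more general object than \eqref{On}. Split $\{1,\dots,n\}$ into consecutive intervals $I$. Declare each position $i$ plain or starred, and let $P^{(i)}_\lambda$ be $P_\lambda$ or $P^*_\lambda$ accordingly. Choose deterministic matrices with $\|B_i\|\le1$. With $\tr=N^{-1}\Tr$, put
\begin{equation}\label{O}
\cO(z_1,\dots,z_n)=\Big\langle\sum_{\lambda_1,\dots,\lambda_n}\mathcal T\,\prod_{i=1}^n\delta(z_i-\lambda_i)\Big\rangle,\qquad
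\mathcal T=\prod_I\tr\prod_{i\in I}\big(P^{(i)}_{\lambda_i}B_i\big).
\end{equation}
The sums in \eqref{On} and \eqref{O} run over distinct simple eigenvalues.

Section~\ref{s2} defines regular tuples, that is, separated bulk points at which the model is non-degenerate. It also introduces a triangular matrix equation that attaches a function $h_I$ to each trace. Section~\ref{s3} proves the main result, Theorem~\ref{main}: on regular tuples,
\[
\cO=\pi^{-n}\,\cD_1\cdots\cD_n\prod_Ih_I+O(1/N),
\]
where $\cD_i=\partial_{\bar z_i}$ at plain positions and $\cD_i=-\partial_{z_i}$ at starred ones. For $A=0$, Theorem~\ref{ring} eliminates the singular values from the answer and extends \eqref{NT} to every even $n$. Section~\ref{s4} gives examples, including a closed two-point formula for general $A$. Section~\ref{s5} states what remains open.

The proof never regularizes a resolvent. It starts from the joint law of $n$ left and $n$ right eigenvectors. A Kac--Rice approach to eigenvectors, including a left--right identity for one eigenvalue, is due to Fyodorov~\cite{F25}. We average the resulting Jacobian with a form of Zirnbauer's color--flavor transformation~\cite{Zir}; for the mean eigenvalue density of $UT$ compare Wei and Fyodorov~\cite{WF}. This leaves two integrals whose dimensions do not depend on $N$, and for each we prove a global bound that justifies the saddle point method.

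\section{Deformed single ring matrices}\label{s2}

\subsection{Regular points}

Write $\|B\|_2^2=\tr B^*B$, $Y=z-A$, $Y_i=z_i-A$, and
\[
\Psi(z,F)=\tr\log\big(F\,Y^*Y+(1-F)\,T^*T\big),\qquad 0<F<1 .
\]
This function is concave in $F$. We call $(z_1,\dots,z_n)$ \emph{$\delta$-regular} if
\begin{itemize}
\item[(R1)] $\|A\|,\|T\|,|z_i|\le1/\delta$ and $Y_i^*Y_i+T^*T\ge\delta$ for all $i$;
\item[(R2)] each $\Psi(z_i,\cdot)$ has a critical point $F_i\in[\delta,1-\delta]$;
\item[(R3)] $|z_i-z_j|\ge\delta$ for $i\ne j$, and $\|Y_i^*Y_j-T^*T\|_2\ge\delta$ for all $i,j$.
\end{itemize}
Condition (R2) is the bulk condition. By (R3) the concavity is strict, so $F_i$ is unique and is locally a real analytic function of $z_i$.

Below, $c,C>0$ and the constants in $O(\cdot)$ depend only on $n$ and $\delta$. The symbol ``const'' denotes a non-zero number that depends only on $N$ and $n$. We often use the following consequence of the definition of the norms:
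\begin{equation}\label{sv}
\|B\|\le C\eta,\ \ \|B\|_2\ge c\eta\quad\Longrightarrow\quad B\text{ has at least }c'N\text{ singular values above }c'\eta .
\end{equation}

\subsection{Linearization}

Each point carries two \emph{flavors}, $i$ for the right eigenvector and $i'$ for the left one. There are $m=2n$ flavors, and $k''=k$. Put
\[
F_{i'}=1-F_i,\quad s_i=s_{i'}=\sqrt{F_iF_{i'}},\quad \Lambda_i=(F_iY_i^*Y_i+F_{i'}T^*T)^{-1/2},\quad a_i=Y_i\Lambda_i,\quad b_i=T\Lambda_i .
\]
The first block column of
\[
\mathcal W_k=\begin{pmatrix}\sqrt{F_k}\,a_k&\sqrt{F_{k'}}\,a_{k'}\\ \sqrt{F_{k'}}\,b_k&-\sqrt{F_k}\,b_{k'}\end{pmatrix}
\]
is an isometry when $k=i$. Choose $a_{i'},b_{i'}$ so that $\mathcal W_i$ is unitary with determinant one. Then $\mathcal W_{i'}$ is unitary too. Set
\[
K_{jk}=a_j^*a_k-b_j^*b_k,\qquad M_k=a_k-Ub_k,\qquad \Lambda_{i'}=s_ia_{i'} .
\]
Unitarity gives $K_{kk'}=0$, $a_k^*a_k=1+F_{k'}K_{kk}$, $b_k^*b_k=1-F_kK_{kk}$, and
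\begin{equation}\label{dual}
F_k(a_ka_k^*-1)=-F_{k'}(a_{k'}a_{k'}^*-1),\quad F_{k'}(b_kb_k^*-1)=-F_k(b_{k'}b_{k'}^*-1),\quad a_kb_k^*=a_{k'}b_{k'}^* .
\end{equation}
Condition (R2) says that $\tr K_{ii}=0$. Hence $\tr a_k^*a_k=\tr b_k^*b_k=1$ for every flavor.

Both eigenvector equations now have the form $M_k\xi_k=0$. Indeed, $M_i=(z_i-X)\Lambda_i$, so $r_i=\Lambda_i\xi_i$. The solutions of $a_k^*v=b_k^*w$ are exactly the pairs $(a_{k'}\xi,b_{k'}\xi)$. Therefore
\begin{equation}\label{ker}
\ker M_k^*=a_{k'}\ker M_{k'},
\end{equation}
and $l_i=a_{i'}\xi_{i'}$.

Two flavors interact through the numbers
\[
\alpha_{jk}=\tr(a_ja_j^*a_ka_k^*)-1,\quad\beta_{jk}=\tr(b_jb_j^*b_kb_k^*)-1,\quad\gamma_{jk}=\tr(b_ja_j^*a_kb_k^*)-1,\quad\Delta_{jk}=|\gamma_{jk}|^2-\alpha_{jk}\beta_{jk}.
\]
By \eqref{dual}, replacing $k$ by $k'$ multiplies $\alpha,\beta,\gamma$ by $-F_k/F_{k'}$, $-F_{k'}/F_k$ and $1$, respectively. So $\Delta_{jk}$ depends only on the two points. With $\varkappa_k=\|K_{kk}\|_2^2$ we also get
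\begin{equation}\label{same}
\varkappa_k=\varkappa_{k'},\qquad(\alpha_{kk},\beta_{kk},\gamma_{kk})=\varkappa_k(F_{k'}^2,F_k^2,-s_k^2),\qquad\alpha_{kk'}=\beta_{kk'}=\gamma_{kk'}=-s_k^2\varkappa_k .
\end{equation}
Let $p_{jk}=\tr(K_{jk}a_k^*a_j)=\alpha_{jk}-\bar\gamma_{jk}$ and $q_{jk}=\tr(K_{jk}b_k^*b_j)=\gamma_{jk}-\beta_{jk}$, so that $p_{jk}-q_{jk}=\|K_{jk}\|_2^2$. The same replacement rule gives
\begin{equation}\label{Om}
\Omega_{jk}:=\begin{pmatrix}F_kp_{jk}+F_{k'}q_{jk}&s_k(p_{jk}-q_{jk})\\ s_k(p_{jk'}-q_{jk'})&F_{k'}p_{jk'}+F_kq_{jk'}\end{pmatrix},\qquad
\det\Omega_{jk}=F_kp_{jk}q_{jk'}+F_{k'}q_{jk}p_{jk'}=-\Delta_{jk}.
\end{equation}

\begin{lemma}\label{nondeg}
We have $\|K_{jk}\|_2\ge c$ whenever $k\ne j'$, and $\Delta_{jk}\ge c$ whenever $j,k$ belong to different points.
\end{lemma}

\begin{proof}
For unprimed $i,j$ we have $K_{ij}=\Lambda_i(Y_i^*Y_j-T^*T)\Lambda_j$, so (R3) applies. The case $K_{i'i'}$ follows from \eqref{same}. Since $a_{i'}^*Y_i=b_{i'}^*T$, we have $K_{i'j}=K_{ji'}^*=(z_j-z_i)a_{i'}^*\Lambda_j$, which settles the mixed case.

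The lower right entry of $\Omega_{jk}$ is minus the conjugate of the upper left one. Thus
\[
\Delta_{jk}=|F_kp_{jk}+F_{k'}q_{jk}|^2+s_k^2\|K_{jk}\|_2^2\|K_{jk'}\|_2^2 .
\]
This gives $\Delta_{ij}\ge c$ for $i\ne j$. It also gives $\Delta_{i'j'}\le C\|K_{i'j'}\|_2^2$, which settles the last case.
\end{proof}

\subsection{Triangular Green's function}

Consider one interval, say $I=\{1,\dots,p\}$. Let $(\mu_i,\nu_i)=(2,1)$ at plain positions and $(1,2)$ at starred ones. Let $\mathsf Y=\bigoplus_iY_i$, and let $E_{jk}$ denote matrix units. For $p\times p$ matrices $\omega_1,\omega_2$ define, on $\CC^2\otimes\CC^p\otimes\CC^N$,
\begin{equation}\label{G}
\cG=\left[\begin{pmatrix}\omega_1\otimes1&\mathsf Y\\-\mathsf Y^*&\omega_2\otimes T^*T\end{pmatrix}-\sum_{i<p}E_{\nu_i\mu_{i+1}}\otimes E_{i,i+1}\otimes B_i\right]^{-1}.
\end{equation}
We call the terms of the sum \emph{links}. Upper indices of $\cG$ refer to $\CC^2$, lower ones to $\CC^p$, and $\tr$ acts on $\CC^N$ only. The basic equation is
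\begin{equation}\label{eq}
\tr\cG^{11}=\omega_2(1+\omega_1\omega_2)^{-1},\qquad\tr(T^*T\,\cG^{22})=\omega_1(1+\omega_2\omega_1)^{-1}.
\end{equation}
It says that $(\omega_1,\omega_2)$ is a critical point of $\det\cG\,\det(1+\omega_1\omega_2)^N$. It has the form of an operator-valued subordination equation~\cite{BMS}, although we shall not use free probability.

\begin{lemma}\label{tri}
Equation \eqref{eq} has a unique upper triangular solution with $(\omega_1)_{ii}=1/F_i$ and $(\omega_2)_{ii}=1-F_i$. The $(j,k)$ entries of $\omega_1,\omega_2,\cG$ are real analytic functions of $z_j,\dots,z_k$ only.
\end{lemma}

\begin{proof}
The diagonal blocks are
\begin{equation}\label{Gii}
\cG_{ii}=\begin{pmatrix}s_i^2a_{i'}a_{i'}^*&-F_iY_i\Lambda_i^2\\F_i\Lambda_i^2Y_i^*&\Lambda_i^2\end{pmatrix},
\end{equation}
and they satisfy the diagonal part of \eqref{eq}. Proceed by induction on $k-j$. The unknowns $x=(\omega_1)_{jk}$ and $y=(\omega_2)_{jk}$ enter $\cG_{jk}$ only through $-\cG_{jj}\diag(x,yT^*T)\cG_{kk}$. They enter the right sides of \eqref{eq} through $F_jF_ky-s_j^2s_k^2x$ and $F_jF_kx-y$. So the $(j,k)$ entries of \eqref{eq} read
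\[
\begin{pmatrix}\alpha_{jk}&\bar\gamma_{jk}\\\gamma_{jk}&\beta_{jk}\end{pmatrix}\binom{F_jF_kx}{-y}=\text{terms already determined}.
\]
The determinant is $-\Delta_{jk}\ne0$.
\end{proof}

Using this solution, we define
\begin{equation}\label{h}
h_I=\tr\big(\cG^{\mu_1\nu_p}_{1p}B_p\big).
\end{equation}

\section{$n$-point eigenvector correlation function}\label{s3}

\subsection{Preliminaries}

\begin{theorem}\label{main}
For every $n\ge1$ and $\delta>0$ there are $N_0$ and $C$ with the following property. For $N\ge N_0$, the measure \eqref{O} has a density on the set of $\delta$-regular tuples, and there
\[
\Big|\,\cO(z_1,\dots,z_n)-\pi^{-n}\,\cD_1\cdots\cD_n\prod_Ih_I\,\Big|\le\frac CN .
\]
Here $h_I$ is given by \eqref{h}, $\cD_i=\partial_{\bar z_i}$ at plain positions, and $\cD_i=-\partial_{z_i}$ at starred ones.
\end{theorem}

The proof occupies Sections 3.1--3.6. For $\xi=(\xi_k)\in\CC^m\otimes\CC^N$, let $V$ and $W$ be the $N\times m$ matrices with columns $v_k=a_k\xi_k$ and $w_k=b_k\xi_k$. All eigenvector equations together read $UW=V$. Put
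\[
\Gamma=V^*V,\qquad\Phi=V^*V-W^*W=(\xi_j^*K_{jk}\xi_k)_{jk}.
\]
The matrix $\Phi$ lies in the space $\mathbb H$ of Hermitian matrices whose $(k,k')$ entries vanish. We write $\delta(\Phi)$ for the delta function on $\mathbb H$.

Let $d$ be the number of intervals. Within each interval, list the flavors point by point, as $i,i'$ at a plain position and as $i',i$ at a starred one. Let $\tau k$ be the cyclic successor of $k$ in its interval. Put $\hat B_k=\Lambda_k^*\Lambda_{\tau k}$ if $k$ is the first flavor of the point $i$, and $\hat B_k=\Lambda_k^*B_i\Lambda_{\tau k}$ if it is the second. Since $|l^*r|^2P=rr^*ll^*$, we have
\begin{equation}\label{psi}
\mathcal T\prod_i|l_i^*r_i|^2=N^{-d}\prod_is_i^{-2}\cdot\psi(\xi),\qquad\psi(\xi)=\prod_k\xi_k^*\hat B_k\xi_{\tau k}.
\end{equation}
The factors $|l_i^*r_i|^2$ will come from a Jacobian. Thus the singular observable $\mathcal T$ is replaced by a polynomial.

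\subsection{Joint law of the eigenvectors}

Suppose that $UW=V$ and all $\xi_k\neq0$. By \eqref{ker} we may define scalars $\kappa_k$ by $\adj M_k=\kappa_k\xi_kv_{k'}^*$. They satisfy
\begin{equation}\label{kappa}
\kappa_{i'}=-\det U\;\bar\kappa_i .
\end{equation}
To see this, normalize $|\xi_i|=|\xi_{i'}|=1$; the identity is insensitive to rescaling. The unitary matrix
\[
\begin{pmatrix}\sqrt{F_{i'}}&-\sqrt{F_i}\,U\\\sqrt{F_i}&\sqrt{F_{i'}}\,U\end{pmatrix}\mathcal W_i
\]
has determinant $\det U$ and diagonal blocks $s_iM_i$ and $s_iM_{i'}$. It maps $(\xi_i,0)$ to $(0,v_i)$ and $(0,\xi_{i'})$ to $(v_{i'},0)$. Exchanging these two images gives a unitary matrix of determinant $-\det U$ with diagonal blocks $s_iM_i+v_{i'}\xi_i^*$ and $s_iM_{i'}+v_i\xi_{i'}^*$. These blocks have determinants $s_i^{N-1}\kappa_i$ and $s_i^{N-1}\kappa_{i'}$. Jacobi's identity for complementary minors now gives \eqref{kappa}.

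When $\Phi=0$ and $\det\Gamma>0$, the solutions of $UW=V$ form a coset of $U(N-m)$. Let $D(\xi)$ be the average of $\prod_k|\kappa_k|^2$ over this coset. For $f$ with $f(t\xi)=|t|^{-2N}f(\xi)$ on $\CC^N$, write $\int[d\xi]f=\int_{\CC^{N-1}}f(1,x)\,dx$. This integral is unitarily invariant.

\begin{lemma}\label{KR}
For $N\ge N_0$, the measure $\cO$ has on the regular tuples the density
\begin{equation}\label{kr}
\const N^{-d}\prod_is_i^{-2}\int\prod_k[d\xi_k]\;\delta(\Phi)\,(\det\Gamma)^{m-N}D(\xi)\,\psi(\xi).
\end{equation}
The integral is over the set where $\det\Gamma>0$ and $D>0$. On this set $\Phi$ is a submersion.
\end{lemma}

\begin{proof}
\emph{Degenerate configurations.} Suppose the $v_k$ are linearly dependent. After rescaling, $v_k=\sum_{j\in S}v_j$, where $k\notin S$ and the vectors on the right are independent. The same relation holds for the $w$'s. Hence $\sum_{j\in S}K_{k'j}\xi_j=K_{k'k}\xi_k=0$. By Lemma~\ref{nondeg} and \eqref{sv}, this imposes at least $cN$ complex conditions. For fixed $z$, the matrices $U$ in question therefore form a set of real dimension at most
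\[
2|S|N-2cN+(N-|S|)^2\le N^2+m^2-2cN .
\]
These sets form a semialgebraic family with $2n$ real parameters. For large $N$ their union over regular $z$ is a Haar null set. We may thus assume $\det\Gamma>0$.

At a simple eigenvalue, $M_i$ and $M_{i'}$ have rank $N-1$. If they have this rank but the eigenvalue is multiple, then $l_i^*r_i=0$ and $\psi=0$. So we work on the set where $\det\Gamma>0$ and all these ranks are $N-1$.

\emph{Transversality.} For $dU=\ii HU$ with $H$ Hermitian, $d\det M_i=-\ii\kappa_iv_{i'}^*Hv_i$. The $v_k$ are independent, so $U\mapsto(\det M_i)_i$ is a submersion.

Next suppose that $H\in\mathbb H$ annihilates $d\Phi$, that is, $\sum_kH_{jk}K_{jk}\xi_k=0$ for all $j$. Then $M_j^*\sum_kH_{jk}v_k=0$, so $\sum_kH_{jk}v_k$ is a multiple of $v_{j'}$. Since $H_{jj'}=0$, we get $H=0$. All delta functions below are therefore coarea densities of submersions, and the manipulations are changes of variables.

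\emph{Computation.} The derivative of $\det((z-X)\Lambda_i)$ at $z=z_i$ is $\kappa_il_i^*r_i$. Thus
\[
\sum_\lambda\delta(z_i-\lambda)=|\kappa_i\,l_i^*r_i|^2\,\delta(\det M_i).
\]
Let $\Pi_i$ be the projection onto $v_i^\perp$. Then
\[
\delta(\det M_i)=\int[d\xi_i]\,\delta(M_i\xi_i),\qquad
1=\int[d\xi_{i'}]\,\delta(\Pi_iM_{i'}\xi_{i'})\,|\kappa_{i'}|^2|v_i|^2 .
\]
The first identity is the Schur complement formula. The second holds because $M_{i'}$ has range $v_i^\perp$ and the product of its non-zero singular values is $|\kappa_{i'}||\xi_{i'}||v_i|$.

Now fix $\xi$ and average over $U$. The matrix $\tilde V=UW$ has the law
\[
\const\det(W^*W)^{m-N}\,\delta(\tilde V^*\tilde V-W^*W)\,d\tilde V,
\]
with the delta function on all Hermitian matrices. Given $\tilde V$, the matrix $U$ is uniform on a coset. The constraints above force $\tilde v_i=v_i$ and $\tilde v_{i'}=v_{i'}+t_iv_i/|v_i|$, with $t_i\in\CC$. The $(i,i')$ entry of $\tilde V^*\tilde V-W^*W$ is then $t_i|v_i|$. Integration over $t_i$ sets $t_i=0$ and cancels the factor $|v_i|^2$. The other entries give $\delta(\Phi)$, and \eqref{psi} yields \eqref{kr}.

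The same computation applies with $|\psi|$ in place of $\psi$. The proof of Lemma~\ref{rep} below shows that the resulting integral is finite, uniformly in $z$.
\end{proof}

\subsection{Average of the Jacobian}

In this subsection we take two copies of every flavor. The $2m$ copies are labelled $\phi,\chi$, and they inherit $a,b,K,F$ from their flavors. Put $\hat a=\bigoplus_\phi a_\phi$ and $\hat b=\bigoplus_\phi b_\phi$.

Let $\cR_k$ be the $m\times N$ matrix whose $j$-th row is $\xi_j^*K_{jk}$ for $j\ne k'$, and whose row $k'$ is $e_k^*(\adj\Gamma)V^*a_k$. Let $\cR=\bigoplus_\phi\cR_\phi$. Split $g\in U(2m)$ into two $m\times2m$ halves $g_1,g_2$, and set
\[
\cK(g)=\binom{g_1\hat a}{g_2\hat b},\qquad\mathcal E=\begin{pmatrix}1_m\otimes V&0\\0&1_m\otimes W\end{pmatrix},\qquad
\cP(g,\xi)=(\det g)^{m-N}\det\begin{pmatrix}\cK(g)&\mathcal E\\\cR&0\end{pmatrix}.
\]
Here and below, flavor matrices act as the identity on $\CC^N$. Finally, let
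\[
\cA(\xi)=N^{m^2-m}\int_{U(2m)}\cP(g,\xi)\,dg .
\]
Counting degrees in the rows of $\cR$ and the columns of $\mathcal E$ shows that $\cA$ is a polynomial of bidegree $(4m-2,4m-2)$ in each $\xi_k$. We write $\EE$ for the average over $\xi$ with independent complex Gaussian entries of variance $1/N$.

\begin{lemma}\label{ferm}
If $\Phi=0$ and $\det\Gamma>0$, then $D=\const(\det\Gamma)^{-4m}\cA$. Moreover,
\[
\sup_{|\xi|\le1}|\cA|\le C,\qquad\EE\cA=\pm c_n\prod_is_i^4\varkappa_i^2\prod_{i<j}\Delta_{ij}^4+O(1/N),
\]
where $c_n>0$ depends only on $n$, and the sign only on $N$ and $n$.
\end{lemma}

\begin{proof}
\emph{The identity.} By \eqref{kappa}, $\prod_k|\kappa_k|^2=(\det U)^{-m}\prod_k\kappa_k^2$. Let $V_\perp,W_\perp$ be isometries onto the orthogonal complements of the ranges of $V,W$. Put $d_V=\det(V,V_\perp)$ and $d_W=\det(W,W_\perp)$. On the coset, $u=V_\perp^*UW_\perp$ is Haar distributed, and $\det U=d_V\det u/d_W$.

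We have $\kappa_k=\det(M_k+xy^*)$ whenever $v_{k'}^*x=y^*\xi_k=1$. Take $x=V\Gamma^{-1}e_{k'}$ and $y^*=e_k^*\Gamma^{-1}V^*a_k$, and multiply on the left by $(V,V_\perp)^*$. This gives
\[
\kappa_k\,\bar d_V\det\Gamma=\det\binom{\cR_k}{V_\perp^*a_k-uW_\perp^*b_k}.
\]
Apply Lemma~\ref{cft} of Appendix~\ref{appA} and use $|d_V|^2=\det\Gamma$:
\[
D=\const(\det\Gamma)^{-4m}\int dg\,(\det g)^{m-N}\,d_V^md_W^m\det\begin{pmatrix}\cR\\(g_1\otimes V_\perp^*)\hat a\\(g_2\otimes W_\perp^*)\hat b\end{pmatrix}.
\]
The integrand equals $\pm\cP$. To see this, multiply the two block rows of $(\cK,\mathcal E)$ by $(V,V_\perp)^{-1}$ and $(W,W_\perp)^{-1}$.

\emph{Global bound.} The function $\cP$ depends on $g$ only through the rank $m$ projection $\Theta=g_1^*g_1$. It is also invariant under the group $U(2)^m$ that mixes the two copies of each flavor. We have
\begin{equation}\label{KK}
(\cK^*\cK-1)_{\phi\chi}=(\Theta_{\phi\chi}-F_\phi\delta_{\phi\chi})K_{\phi\chi},\qquad\text{hence}\qquad\Tr(\cK^*\cK-1)=0 .
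\end{equation}
So $\cK$ is unitary exactly on the orbit
\[
\mathcal M=\Big\{\Theta=\bigoplus_i\begin{pmatrix}F_i&s_iu_i\\s_iu_i^*&F_{i'}\end{pmatrix}:\ u_i\in U(2)\Big\},
\]
which has codimension $2(m^2-m)$ in the Grassmannian.

Let $\eta=\|\cK^*\cK-1\|_2$. By Lemma~\ref{nondeg}, the entries of $\Theta-\diag(F_\phi)$ outside the $2\times2$ blocks $\Theta_{kk'}$ are $O(\eta)$. Then $\Theta^2=\Theta$ gives $\Theta_{ii'}\Theta_{ii'}^*=s_i^2+O(\eta)$. Therefore $\eta\ge c\operatorname{dist}(\Theta,\mathcal M)$.

For $|\xi|\le1$, the singular value decomposition and the Cauchy--Binet formula bound $|\cP|$ by $C$ times the product of all but the $2m^2$ smallest singular values of $\cK$. Apply $\log x\le x-1-c(x-1)^2$, valid for $0\le x\le C$, to their squares. The linear terms sum to $O(1)$ by \eqref{KK}. We obtain
\begin{equation}\label{fb}
|\cP|\le Ce^{-cN\operatorname{dist}(\Theta,\mathcal M)^2},\qquad\text{and likewise}\qquad|\det\cK|\le e^{-cN\operatorname{dist}(\Theta,\mathcal M)^2}.
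\end{equation}
Integration gives $|\cA|\le C$.

By \eqref{fb} and the symmetry, Laplace's method applies to $\int\EE\cP\,dg$ on a slice transverse to $\mathcal M$. The phase $N^{-1}\log\det\cK$ and the amplitude $\EE\det(\cR\cK^{-1}\mathcal E)$ have uniformly bounded derivatives there. The correction to the Gaussian approximation is thus $O(1/N)$~\cite[Theorem 7.7.5]{Hor}. As base point take $g_0$ in which, for each point and each copy, $g_1$ has the row $(\sqrt{F_i},\sqrt{F_{i'}})$ and $g_2$ has the row $(\sqrt{F_{i'}},-\sqrt{F_i})$. Then $\cK(g_0)$ is a direct sum of the $\mathcal W_i$ up to permutations, so its determinant is $\pm1$.

\emph{Amplitude.} By Wick's formula, up to $O(1/N)$ we may replace each form $\xi_j^*B\xi_k$ in $\det(\cR\cK^*\mathcal E)$ by $\delta_{jk}\tr B$. The matrix then splits into blocks, one for each flavor $j$, formed by the $2m$ columns that contain $v_j$ or $w_j$. Multiply each block on the right by $g_0$. The row that came from $\xi_j^*K_{j\phi}$ becomes the $\phi$-th row of $p_{j\phi}\Theta+q_{j\phi}(1-\Theta)$.

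Each point $i$ other than that of $j$ therefore contributes two copies of $\Omega_{ji}$. The rows $\xi_j^*K_{jj}$ and $e_j^*(\adj\Gamma)V^*a_j$ contribute two copies of $\left(\begin{smallmatrix}0&s_j\varkappa_j\\1&*\end{smallmatrix}\right)$. By \eqref{Om}, the amplitude is
\[
\pm\prod_is_i^4\varkappa_i^4\prod_{i<j}\Delta_{ij}^8+O(1/N).
\]

\emph{Hessian.} Use the chart
\[
g=\diag\big((1+ZZ^*)^{-1/2},(1+Z^*Z)^{-1/2}\big)\begin{pmatrix}1&Z\\-Z^*&1\end{pmatrix}g_0,
\]
where $Z$ consists of $2\times2$ blocks $Z_{ij}$ indexed by points. Let $\theta_i=\sqrt{F_i/F_{i'}}$. Let $\mathsf x,\mathsf y,\mathsf e$ be the direct sums, over points and copies, of $\theta_i(a_ia_i^*-1)$, $\theta_i^{-1}(b_ib_i^*-1)$ and $a_ib_i^*$. By \eqref{dual},
\[
\frac{\det\cK(g)}{\det\cK(g_0)}=\det(1+ZZ^*)^{-N}\det\begin{pmatrix}1+Z\mathsf x&Z\mathsf e\\-Z^*\mathsf e^*&1-Z^*\mathsf y\end{pmatrix}.
\]
The phase has no linear term. Its quadratic part is
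\[
\sum_{i,j}\Tr\Big[\gamma_{ij}Z_{ij}Z_{ij}^*-\tfrac12\theta_i\theta_j\alpha_{ij}Z_{ij}Z_{ji}-\tfrac12(\theta_i\theta_j)^{-1}\beta_{ij}Z_{ij}^*Z_{ji}^*\Big].
\]
A pair $i<j$ gives four sesquilinear forms in two complex variables, each with determinant $\Delta_{ij}$. It contributes $\Delta_{ij}^{-4}$. For $i=j$, \eqref{same} gives $-\frac12s_i^2\varkappa_i\Tr(Z_{ii}+Z_{ii}^*)^2$, which contributes $(s_i^2\varkappa_i)^{-2}$. The anti-Hermitian $Z_{ii}$ are tangent to $\mathcal M$, whose volume is proportional to $\prod_is_i^4$. Multiplying these factors by the amplitude proves the lemma.
\end{proof}

\subsection{Integration over the eigenvectors}

We return to a single copy of each flavor. Let $\sfa=\bigoplus_ka_k$, $\sfb=\bigoplus_kb_k$ and $\mathsf F=\diag(F_k)$. Let $J$ be an $m\times m$ upper triangular matrix with unit diagonal, and let $H\in\mathbb H$. Regard $y=(J-1,H)$ as a real vector, and define
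\begin{equation}\label{Q}
Q_1=J^*\mathsf FJ+\ii H,\qquad Q_2=J^*(1-\mathsf F)J-\ii H,\qquad\cQ(y)=\sfa^*Q_1\sfa+\sfb^*Q_2\sfb .
\end{equation}
Then $\cQ(0)=1$. Appendix~\ref{appB} proves that the Hermitian part of $\cQ(y)$ is positive definite and that, for all $y$,
\begin{equation}\label{bb}
|\det\cQ(y)|\ge(1+|y|^2)^{cN},\qquad\|\cQ(y)^{-1}\|\le C(1+|y|)^{2m}.
\end{equation}

For a polynomial $f(\xi,\bar\xi)$ of total bidegree $(q,q)$, put $\EE_\cQ f=\EE f(\cQ^{-1}\xi,\bar\xi)$. Then
\begin{equation}\label{wick}
\int e^{-N\xi^*\cQ\xi}f\,d\xi=\const\frac{\EE_\cQ f}{\det\cQ},\qquad|\EE_\cQ f|\le C_q\|\cQ^{-1}\|^q\sup_{|\xi|\le1}|f| .
\end{equation}
The identity is Wick's formula. The bound holds because $f(\xi,\bar\zeta)$ is a Fourier coefficient of $f$ along the circle $e^{\ii\theta}\xi+\zeta$.

\begin{lemma}\label{rep}
For $N\ge N_0$,
\[
\cO=\const N^{-d}\prod_is_i^{-2}\int dy\,\frac{\EE_{\cQ(y)}[\cA\psi]}{\det\cQ(y)} .
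\]
\end{lemma}

\begin{proof}
Replace $\delta(\Phi)$ by a Gaussian approximation $\delta_\epsilon(\Phi)$, and write it as a Fourier integral over $H$. Take any $\cQ_0>0$ and any polynomial $f$. By \eqref{Hb} and dominated convergence,
\[
\lim_{\epsilon\to0}\int\delta_\epsilon(\Phi)\,e^{-N\xi^*\cQ_0\xi}f\,d\xi=\const\int dH\,\frac{\EE_{\cQ_0+\ii\mathcal H}f}{\det(\cQ_0+\ii\mathcal H)},\qquad\mathcal H=(H_{jk}K_{jk})_{jk}.
\]
As $\cQ_0$ can be arbitrarily small, the method of moments applies. It shows that $\delta_\epsilon(\Phi)\,d\xi$ converges to a positive measure $\sigma$ with these Gaussian moments. This measure is supported on $\{\Phi=0\}$ and equals $\delta(\Phi)\,d\xi$ wherever $\Phi$ is a submersion. The limit is the same for every centered Gaussian approximation. Hence $\sigma$ scales by $|t|^{2(N-m+1)}$ under $\xi_k\mapsto t\xi_k$.

Let $f$ have bidegree $(4m-1,4m-1)$ in each $\xi_k$, and put $N_1=N+3m$. On the support of $\sigma$ we have $\xi^*\cQ(y)\xi=\sum_{jk}(J^*J)_{jk}\Gamma_{jk}$. Consider
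\[
\int dJ\int\sigma(d\xi)\,e^{-N\sum_{jk}(J^*J)_{jk}\Gamma_{jk}}f=\const\int dy\,\frac{\EE_{\cQ(y)}f}{\det\cQ(y)} .
\]
On the left, separate a radial variable $t_k>0$ from each $\xi_k$. It carries the measure $t_k^{2N_1-1}dt_k$. The pairs $(J,t)$ are Cholesky coordinates of $Q=tJ^*Jt>0$, where $t=\diag(t_k)$, and $dQ=\const\prod_kt_k^{2m-1}dt_k\,dJ$. The integral over $(J,t)$ is thus a constant multiple of
\[
\int_{Q>0}(\det Q)^{N_1-m}e^{-N\sum_{jk}Q_{jk}\Gamma_{jk}}\,dQ=\const(\det\Gamma)^{-N_1}.
\]
It is infinite when $\det\Gamma=0$.

First take $f=\prod_k|\xi_k|^{2(4m-1)}$. The integral over $y$ is finite by \eqref{bb} and \eqref{wick}. So $\sigma$ gives no mass to the set where $\det\Gamma=0$ and all $\xi_k\ne0$. Since $|\cA\psi|\le Cf$, this also proves the absolute convergence of \eqref{kr}.

Now take $f=\cA\psi$. At the remaining critical points of $\Phi$ we have $D=0$ by Lemma~\ref{KR}, and so $\cA=0$. What is left is \eqref{kr}, with $D=\const(\det\Gamma)^{-4m}\cA$.
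\end{proof}

By \eqref{bb}, \eqref{wick} and Lemma~\ref{ferm}, the region $|y|>\epsilon$ contributes $O(e^{-cN})$ to the integral. Here $\epsilon$ is a small fixed number. In the remaining ball we generate $\psi$ from sources:
\[
\mathsf B(t)=\sum_kt_kE_{k,\tau k}\otimes\hat B_k,\qquad\psi=N^{-m}\prod_k\partial_{t_k}\,e^{N\xi^*\mathsf B(t)\xi}\Big|_{t=0}.
\]
So we need the coefficient of $\prod_kt_k$ in
\[
\Xi(t)=\int_{|y|\le\epsilon}e^{NS(y,t)}\,\EE_{\cQ(y)-\mathsf B(t)}\cA\;dy,\qquad S(y,t)=-\frac1N\log\det\big(\cQ(y)-\mathsf B(t)\big).
\]

The phase and the amplitude are holomorphic and uniformly bounded in a fixed complex neighborhood of $(0,0)$. We have $\nabla_yS(0,0)=0$ because $\tr K_{kk}=0$. For real $y$, \eqref{bb} gives $\operatorname{Re}S(y,0)\le-c|y|^2$. Hence for small complex $t$ there is a unique critical point $y(t)$ near $0$, and it is holomorphic in $t$. Put $\cS(t)=S(y(t),t)$.

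Translate the ball by $y(t)$. On the translated ball, $\operatorname{Re}[S(y(t)+x,t)-\cS(t)]\le-c|x|^2$. On the surface swept out by its boundary, $\operatorname{Re}(S-\cS)\le-c\epsilon^2+C|t|$. Cauchy's theorem gives
\begin{equation}\label{qp}
\Xi(t)=N^{-\frac12\dim y}\,e^{N\cS(t)}\,u(t),
\end{equation}
with $u$ holomorphic and uniformly bounded in a fixed neighborhood of $0$. This is a quasi-power form in the sense of Hwang~\cite{Hw}.

The rotations $\xi_k\mapsto e^{\ii\theta_k}\xi_k$ preserve $\cA$ and the ball, and they multiply $t_k$ by $e^{\ii(\theta_{\tau k}-\theta_k)}$. Thus $\cS$ and $u$ are power series in the $d$ monomials $t_I=\prod_kt_k$, each product taken over the flavors of one interval. Let $\cS_I$ be the coefficient of $t_I$ in $\cS$. The coefficient of $\prod_It_I$ in $e^{N\cS}u$ is then
\[
N^d\Big(u(0)\prod_I\cS_I+O(1/N)\Big).
\]
This symmetry accounts for all the cancellations in the mean of $\mathcal T$. It is the reason why the amplitude is needed only at the saddle point.

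It remains to compute $u(0)$. Write $\dot Q_1,\dot Q_2$ for the parts of \eqref{Q} linear in $y$. The quadratic part of $S(y,0)$ is
\[
-\frac12\sum_k\varkappa_kH_{kk}^2+\sum_{j<k}\big((\dot Q_1)_{jk},(\dot Q_2)_{jk}\big)\begin{pmatrix}\alpha_{jk}&\gamma_{jk}\\\bar\gamma_{jk}&\beta_{jk}\end{pmatrix}\binom{(\dot Q_1)_{kj}}{(\dot Q_2)_{kj}}.
\]
For $k\neq j'$, the row vector is $(F_jJ_{jk}+\ii H_{jk},\,F_{j'}J_{jk}-\ii H_{jk})$. The column vector is the same expression in $\bar J_{jk},\bar H_{jk}$. Each of these substitutions has determinant $-\ii$, so the form has determinant $\Delta_{jk}$. For $k=j'$ the term is $-s_j^2\varkappa_j|J_{jj'}|^2$, by \eqref{same}.

The Gaussian integral is therefore proportional to $\prod_i(s_i^2\varkappa_i^2)^{-1}\prod_{i<j}\Delta_{ij}^{-4}$. With Lemma~\ref{ferm} this gives $u(0)=\pm c_n'\prod_is_i^2+O(1/N)$, where $c_n'>0$ depends only on $n$. We have proved that
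\begin{equation}\label{almost}
\cO=C_{N,n}\Big(\prod_I\cS_I+O(1/N)\Big),
\end{equation}
where $C_{N,n}$ depends only on $N$ and $n$.

\subsection{The critical value}

\begin{lemma}\label{crit}
For each interval, $\cS_I=\big(\prod_{i\in I}\cD_i\big)h_I$.
\end{lemma}

\begin{proof}
We build the critical point $y(t)$ from the solution of \eqref{eq}. Both sides are continuous in $T$, so we may assume that $T$ is invertible. Then the $a_{i'}$ are invertible too.

\emph{Doubling.} We encode derivatives in larger triangular matrices, a device familiar from noncommutative function theory~\cite{KV}. Let $I=\{1,\dots,p\}$. Consider the algebra of upper triangular matrices $x$ whose entry $x_{jk}$ is a smooth function of $z_j,\dots,z_k$ only. Introduce indices $1^-<1^+<\dots<p^-<p^+$. For $\rho=j^\pm\le\rho'=k^\pm$ define
\[
x^\sharp_{\rho\rho'}=\Big(\prod_{i:\ \rho\le i^-,\ i^+\le\rho'}\cD_i\Big)x_{jk}.
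\]
The map $\sharp$ is a unital homomorphism. Indeed, the two factors of $x_{jl}\tilde x_{lk}$ share only the variable $z_l$. The two terms of the Leibniz rule for $\cD_l$ correspond to the intermediate indices $l^+$ and $l^-$.

Apply $\sharp$ to \eqref{G} and \eqref{eq}. We obtain a solution of the same equation for a chain in which every point is doubled. The old links join $i^+$ to $(i+1)^-$. Differentiating $\mathsf Y$ or $\mathsf Y^*$ creates a new link $E_{\mu_i\nu_i}\otimes E_{i^-i^+}\otimes1$. Moreover,
\begin{equation}\label{corner}
\cD_1\cdots\cD_p\,h_I=\tr\big((\cG^\sharp)^{\mu_1\nu_p}_{1^-p^+}B_p\big).
\end{equation}
The links touch $i^-$ only in component $\mu_i$, and $i^+$ only in component $\nu_i$. Call the copy touched in component $2$ the flavor $i$, and the other copy $i'$. This is the ordering of Section 3.1.

Take the direct sum over all intervals and drop the sign $\sharp$. We now have $m\times m$ matrices $(\omega_1,\omega_2)$ that form a critical point of $\det\cG\,\det(1+\omega_1\omega_2)^N$.

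\emph{Schur complement.} Write vectors as $(l,r)$, according to the two components. Let $\sfp$ be the projection on the unprimed flavors, and $\sfp'=1-\sfp$. The links involve only $r_i$ and $l_{i'}$. Substituting $r_i=\Lambda_i\xi_i$ and $l_{i'}=\Lambda_{i'}\xi_{i'}$ turns them into $\mathsf B(t^0)$. Here $t^0_k=0$ for the last flavor of each interval, and $t^0_k=1$ otherwise.

Let $\mathsf s$ be diagonal, with entry $1$ at $i$ and $s_i$ at $i'$. Put $\hat v=\mathsf s\sfa\xi$, $\hat w=\mathsf s\sfb\xi$ and $x=Tr$. Then $\sfp'l=\sfp'\hat v$ and $\sfp x=\sfp\hat w$. Since $Y_i^*a_{i'}=T^*b_{i'}$, the quadratic form of $\cG^{-1}$ without the links is
\[
\big[l^*\omega_1l+l^*\sfp\hat v-\hat v^*\sfp l\big]+\big[x^*\omega_2x+\hat w^*\sfp'x-x^*\sfp'\hat w\big].
\]
Eliminate $\sfp l$ and $\sfp'x$. The Schur complement is $\sfa^*Q_1\sfa+\sfb^*Q_2\sfb-\mathsf B(t^0)$, where
\[
Q_1=\mathsf s\,(\sfp'\omega_1-\sfp)(\sfp'-\sfp\omega_1)^{-1}\mathsf s,\qquad Q_2=\mathsf s\,(\sfp-\omega_2\sfp')^{-1}(\omega_2\sfp-\sfp')\,\mathsf s .
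\]
Up to a factor independent of $\omega$, the eliminated block has determinant $\det(\sfp'-\sfp\omega_1)^N\det(\sfp-\omega_2\sfp')^N$. Direct multiplication gives
\[
(\sfp-\omega_2\sfp')\,\mathsf s^{-1}(Q_1+Q_2)\,\mathsf s^{-1}(\sfp'-\sfp\omega_1)=-(1+\omega_2\omega_1).
\]
Consequently, $\det\cG\,\det(1+\omega_1\omega_2)^N$ is proportional to
\begin{equation}\label{fun}
\frac{\det(Q_1+Q_2)^N}{\det(\sfa^*Q_1\sfa+\sfb^*Q_2\sfb-\mathsf B(t))}
\end{equation}
at $t=t^0$. The M\"obius maps $\omega\mapsto Q$ are locally invertible. We have therefore found a critical point of \eqref{fun}. It is triangular in the ordering of Section 3.1, with diagonal part $(\mathsf F,1-\mathsf F)$.

\emph{Conclusion.} Conjugation by a diagonal matrix replaces the ones in $t^0$ by arbitrary non-zero $t_k$. As $t\to0$, the critical point tends to $(\mathsf F,1-\mathsf F)$. All principal minors of $Q_1+Q_2$ equal one. So $Q_1+Q_2=\tilde JJ$, with $\tilde J$ lower and $J$ upper unitriangular.

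Thus $(Q_1,Q_2)$ has the form \eqref{Q}, with $\tilde J$ in place of $J^*$ and with complex $H$. We may discard the entries $H_{kk'}$, since $K_{kk'}=0$ and \eqref{fun} does not depend on them. On the complexified family \eqref{Q}, the function \eqref{fun} equals $e^{NS}$. By uniqueness, our point is $y(t)$.

Let $j$ and $k$ be the first and last flavors of $I$. Then
\[
\partial_{t_k}\cS=\tr\big([(\cQ-\mathsf B)^{-1}]_{jk}\,\Lambda_k^*B_p\Lambda_j\big).
\]
The inverse of a Schur complement is a block of the inverse. So the right side equals \eqref{corner} times the product of the other sources of $I$.
\end{proof}

\subsection{Normalization}

Since $C_{N,n}$ does not depend on the model, one example determines it. Take $A=0$, and let $T$ be a projection of rank $M=\lfloor N/2\rfloor$. Put $L=N-M$. Let all intervals be single plain positions with $B_i=1$. Then $N^n\cO$ is the $n$-point eigenvalue correlation function.

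By~\cite{ZS}, the non-zero eigenvalues form a determinantal process with kernel
\[
\frac L\pi\big[(1-|z|^2)(1-|w|^2)\big]^{(L-1)/2}\sum_{j<M}\binom{L+j}j(z\bar w)^j .
\]
Fix distinct points with $0<|z_i|^2\le1/10$. The sum equals $(1-z\bar w)^{-L-1}+O(2^L5^{-M})$. The off-diagonal values of the kernel are therefore exponentially small, and
\[
\cO=\prod_i\frac{L/N}{\pi(1-|z_i|^2)^2}+O(e^{-cN}).
\]
On the other hand, $F_i=(L/N)/(1-|z_i|^2)$ and $h_{\{i\}}=F_i/z_i$. The tuple is regular, and $\cD_ih_{\{i\}}=(L/N)(1-|z_i|^2)^{-2}$. Hence $C_{N,n}=\pi^{-n}+O(1/N)$. The coefficients $\cS_I$ are uniformly bounded, so \eqref{almost} and Lemma~\ref{crit} prove Theorem~\ref{main}.\qed

\subsection{Biunitarily invariant ensembles}

Let $X=U_1\Sigma U_2$, with independent Haar unitary $U_1,U_2$ and deterministic diagonal $\Sigma\ge0$. Assume that $\sup_N\|\Sigma\|<\infty$. Assume also that the empirical law of $\Sigma$ converges weakly to a law $\varrho$ which is not a point mass. Put
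\[
r_{\rm in}=\Big(\int x^{-2}d\varrho\Big)^{-1/2},\qquad r_{\rm out}=\Big(\int x^2d\varrho\Big)^{1/2}.
\]
For $r_{\rm in}<r<r_{\rm out}$, define $F(r)\in(0,1)$ by
\begin{equation}\label{HL}
\int\frac{r^2-x^2}{Fr^2+(1-F)x^2}\,d\varrho(x)=0 .
\end{equation}
As a function of $F$, the left side decreases strictly from $r^2/r_{\rm in}^2-1>0$ to $1-r_{\rm out}^2/r^2<0$. It increases strictly with $r$. So $F(r)$ is well defined and strictly increasing. Equation \eqref{HL} is the Haagerup--Larsen equation for the radial distribution function~\cite{HL}.

Let $F_j=F(|z_j|)$. Define four upper triangular matrices by
\[
G_{jj}=F_j/z_j,\qquad\tilde G_{jj}=F_j/\bar z_j,\qquad L_{jj}=F_j(1-F_j),\qquad R_{jj}=|z_j|^{-2},
\]
and, by induction on $k-j>0$,
\begin{equation}\label{rec}
\begin{aligned}
(z_j-z_k)\,G_{jk}&=\mathbf 1_{j\text{ odd}}\,L_{j+1,k}-\mathbf 1_{k\text{ odd}}\,R_{j,k-1},\\
(\bar z_j-\bar z_k)\,\tilde G_{jk}&=\mathbf 1_{j\text{ even}}\,R_{j+1,k}-\mathbf 1_{k\text{ even}}\,L_{j,k-1},\\
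(F_j-F_k)\,R_{jk}&=\sum_{j\le l<k}\bar z_lR_{jl}\tilde G_{lk}-\sum_{j<l\le k}z_lG_{jl}R_{lk},\\
(F_j-F_k)\,L_{jk}&=\sum_{j\le l<k}z_lL_{jl}G_{lk}-\sum_{j<l\le k}\bar z_l\tilde G_{jl}L_{lk}.
\end{aligned}
\end{equation}
Thus $R_{1n}$ is a rational function of $z_j,\bar z_j,F_j$, the same for all ensembles.

\begin{theorem}\label{ring}
Under the assumptions of this subsection, let $n$ be even. The function $R_{1n}$, defined by \eqref{rec} for distinct moduli, extends real analytically to all tuples of distinct points in the ring $r_{\rm in}<|z|<r_{\rm out}$. Locally uniformly on these tuples,
\[
\lim_{N\to\infty}O_n(z_1,\dots,z_n)=\frac{(-1)^{n/2}}{\pi^n}\,\partial_{\bar z_1}\partial_{z_2}\cdots\partial_{\bar z_{n-1}}\partial_{z_n}R_{1n}.
\]
\end{theorem}

\begin{proof}
Take $A=0$, $T=\Sigma$ and $B_i=1$. Let there be one interval, with the even positions starred. On a compact set of tuples, (R1) is clear. Condition (R2) holds for large $N$ by weak convergence and the monotonicity in \eqref{HL}. For (R3), note that $\|\bar z_iz_j-\Sigma^2\|_2^2\ge\tr\Sigma^4-(\tr\Sigma^2)^2$, which has a positive limit. So Theorem~\ref{main} applies.

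Every trace in the construction of Lemma~\ref{tri} is now an integral against the empirical law of $\Sigma$. The integrands are continuous in the singular value and analytic in the other variables. Since $\Delta_{jk}\ge c$, the matrix $\mathfrak g=\tr\cG$ converges with all derivatives to a real analytic limit. It suffices to check \eqref{rec} for its entries at finite $N$.

Let $Z=\diag(z_j)$, and let $\mathsf N_1$ and $\mathsf N_2$ be the sums of $E_{j,j+1}$ over odd and even $j$, respectively. Write
\[
\mathfrak g=\begin{pmatrix}L&-\tilde G\\G&R\end{pmatrix},\qquad\cG^{-1}=\mathfrak q+\diag(\omega_1,\omega_2\Sigma^2),\qquad\mathfrak q=\begin{pmatrix}-\mathsf N_1&Z\\-\bar Z&-\mathsf N_2\end{pmatrix}.
\]
Then $h_I=R_{1n}$, and \eqref{Gii} gives the initial values. Take partial traces of $\cG^{-1}\cG=\cG\cG^{-1}=1$ and use \eqref{eq}:
\[
(\mathfrak{qg})^{11}=(1+\omega_1\omega_2)^{-1}=(\mathfrak{gq})^{22},\qquad(\mathfrak{gq})^{11}=(1+\omega_2\omega_1)^{-1}=(\mathfrak{qg})^{22}.
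\]
These say that $[Z,G]=\mathsf N_1L-R\mathsf N_2$ and $[\bar Z,\tilde G]=\mathsf N_2R-L\mathsf N_1$. They are the first two lines of \eqref{rec}.

Let $e$ be the projection on component $1$. The first block row and the first block column of $\cG^{-1}$ do not contain $\Sigma$. Hence $e(1-\mathfrak{qg})=\omega_1e\,\mathfrak g$ and $(1-\mathfrak{gq})e=\mathfrak g\,e\,\omega_1$. Eliminating $\omega_1$ gives $\mathfrak g[e,\mathfrak q]\mathfrak g=[\mathfrak g,e]$. The diagonal blocks of this identity are $GZR=R\bar Z\tilde G$ and $LZG=\tilde G\bar ZL$. They are the last two lines of \eqref{rec}.
\end{proof}

\section{Examples}\label{s4}

\subsection{Two points in the ring}

For $n=2$, the recursion gives $G_{12}=F_2(1-F_2)/(z_1-z_2)$ and $\tilde G_{12}=-F_1(1-F_1)/(\bar z_1-\bar z_2)$. Next,
\[
(F_1-F_2)R_{12}=\tilde G_{12}/z_1-G_{12}/\bar z_2 .
\]
So Theorem~\ref{ring} reduces to formula \eqref{NT}.

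\subsection{Four points and the Ginibre law}

For $F(r)=r^2$ one finds $1-R_{12}=H_{12}$, where $H_{jk}=(1-z_j\bar z_k)/|z_j-z_k|^2$. In our normalization, the four-point function of~\cite{CR} is obtained by applying $\pi^{-4}\partial_{\bar z_1}\partial_{z_2}\partial_{\bar z_3}\partial_{z_4}$ to
\[
\frac{H_{12}H_{34}-H_{14}H_{32}}{(z_1-z_3)(\bar z_2-\bar z_4)} .
\]
As a spot check of the algebra, evaluate this rational function at the formal point $z=(2,3,4,5)$. Its value is $21$. The recursion gives $R_{13}=5/32$, $R_{24}=19/18$, $L_{13}=-66$, $L_{24}=-3300$, and then $R_{14}=21$.

\subsection{Two points with a deformation}

Let $A$ be arbitrary, $n=2$ and $B_i=1$, with the second position starred. Write $\alpha,\beta,\gamma$ for $\alpha_{12},\beta_{12},\gamma_{12}$. In the notation of Lemma~\ref{tri}, $\cG_{12}=\cG_{11}\diag(1-x,-yT^*T)\,\cG_{22}$. Equation \eqref{eq} becomes
\[
\begin{pmatrix}\alpha&\bar\gamma\\\gamma&\beta\end{pmatrix}\binom{F_1F_2(1-x)}{y}=-\binom{F_{1'}F_{2'}}{F_1F_2}.
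\]
This system plays the role of the Bethe--Salpeter equation. Solving it, we obtain for regular pairs
\[
O_2=\frac1{\pi^2}\,\partial_{\bar z_1}\partial_{z_2}\,
\frac{(\beta F_{1'}F_{2'}-\bar\gamma F_1F_2)\tr(\Lambda_1^2Y_1^*Y_2\Lambda_2^2)+(\alpha F_1F_2-\gamma F_{1'}F_{2'})\tr(\Lambda_1^2T^*T\Lambda_2^2)}{|\gamma|^2-\alpha\beta}+O(1/N).
\]
Neither normality of $A$ nor freeness of $A$ and $T$ is required.

\section{Summary}\label{s5}

At regular tuples, the correlation functions \eqref{O} of $A+UT$ factorize over traces, and each factor is a mixed derivative of the solution of \eqref{eq}. The error is $O(1/N)$. In the single ring model the singular values enter the limit only through $F$. At points of distinct moduli, the $n$-point function depends only on $F$ and the spectral density at those $n$ radii. So the property observed in~\cite{NT} for two points, that the eigenvalue distribution determines the eigenvector correlations, holds at every order.

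Two restrictions remain. First, the points stay away from each other and from the edge. The quantities $\Delta_{ij}$ vanish when points merge, and we make no claim about the microscopic regime.

Second, $A$ and $T$ are deterministic. If they are random and independent of $U$, as for Ginibre matrices and their products, the theorems apply conditionally on them wherever the hypotheses hold. We have not bounded the contribution of the exceptional event. For this reason the Ginibre theorem of~\cite{CR} is the model for our result rather than a formal corollary of it. Unitarily invariant ensembles not of the form $A+UT$ are also outside its scope.

\appendix

\section{Color--flavor transformation}\label{appA}

We use the following determinantal form of Zirnbauer's identity~\cite{Zir}, and include a proof.

\begin{lemma}\label{cft}
Let $\mathcal X,\mathcal Y$ have $2mM$ rows each, and let $\cR$ be such that the matrices below are square. Then
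\[
\int_{U(M)}\frac{du}{(\det u)^m}\det\binom{\cR}{\mathcal X-(1\otimes u)\mathcal Y}
=c_{M,m}\int_{U(2m)}\frac{dg}{(\det g)^M}\det\begin{pmatrix}\cR\\(g_1\otimes1)\mathcal X\\(g_2\otimes1)\mathcal Y\end{pmatrix},
\]
where $c_{M,m}\ne0$ depends only on $M$ and $m$.
\end{lemma}

\begin{proof}
Laplace expansion reduces the claim to the case where $\cR$ is absent. Both integrals are then alternating multilinear in the columns of $\binom{\mathcal X}{\mathcal Y}$. So they are linear functionals on $\bigwedge(E\oplus E)=\bigwedge E\otimes\bigwedge E$, where $E=\CC^{2m}\otimes\CC^M$.

Both integrals are multiplied by $(\det u_1\det u_2)^m(\det g')^M$ under $(\mathcal X,\mathcal Y)\mapsto((g'\otimes u_1)\mathcal X,(g'\otimes u_2)\mathcal Y)$, for unitary $g',u_1,u_2$. Skew Howe duality~\cite{Howe} states that $\bigwedge E$ is the direct sum of the products of an irreducible $U(2m)$-module and an irreducible $U(M)$-module with mutually transposed Young diagrams, each occurring once. In particular, the subspace on which $U(M)$ acts by $\det^m$ is an irreducible $U(2m)$-module.

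Both functionals are bilinear forms on this module that transform by the character $\det^M$. By Schur's lemma they are proportional. To see that neither vanishes, let $\mathcal X$ and $\mathcal Y$ be the projections on the first and last $m$ coordinates of $\CC^{2m}$. The left integrand is then a constant sign. The right integrand is $|\det g_{11}|^{2M}$, where $g_{11}$ is the upper left $m\times m$ block of $g$.
\end{proof}

\section{Proof of the global bound \eqref{bb}}\label{appB}

Write $\cQ(y)=\cQ_0+\ii\mathcal H$, where $\cQ_0$ is the value at $H=0$ and $\mathcal H=(H_{jk}K_{jk})_{jk}$. The matrix $\cQ_0$ is the Gram matrix of the block matrix with entries $J_{jk}\binom{\sqrt{F_j}\,a_k}{\sqrt{F_{j'}}\,b_k}$. Multiply the $j$-th block row of the latter by $\mathcal W_j^*$. This gives
\[
\cQ_0=\mathcal U^*\mathcal U+\mathcal N^*\mathcal N,\qquad\mathcal U_{jk}=J_{jk}(F_ja_j^*a_k+F_{j'}b_j^*b_k),\qquad\mathcal N_{jk}=s_jJ_{jk}K_{j'k}.
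\]
Here $\mathcal U$ is block unitriangular and $\mathcal N$ is strictly upper triangular. Thus $\cQ_0>0$, and
\[
\|\cQ^{-1}\|\le\|\cQ_0^{-1}\|\le\|\mathcal U^{-1}\|^2\le C(1+|y|)^{2m}.
\]
Moreover, $\det\cQ_0=\det(1+\mathcal Z^*\mathcal Z)$, where $\mathcal Z=\mathcal N\mathcal U^{-1}$. We claim that
\begin{equation}\label{Jb}
\det\cQ_0\ge(1+|J-1|^2)^{cN}.
\end{equation}

Suppose first that $J$ lies in a bounded set. Then $\mathcal U$ is bounded. By Lemma~\ref{nondeg} and \eqref{sv}, $\mathcal N$ has $cN$ singular values above $c|J-1|$. The same then holds for $\mathcal Z$, which proves \eqref{Jb} in this case.

For large $J$, put $\ell_0=1$ and $\ell_q=1+\max_{0<k-j\le q}|J_{jk}|$, and let $\ell=\ell_{m-1}$. Let $q$ be the least index with $\log\ell_q\ge(2m)^{q-m+1}\log\ell$. Then $q\ge1$ and $\ell_{q-1}^m\le\ell_q^{1/2}$. The maximum defining $\ell_q$ is attained at a pair with $k-j=q$. For this pair, $\mathcal Z_{jk}-\mathcal N_{jk}$ is a polynomial of degree at most $m$ in entries of $J$ that are closer to the diagonal. So its norm is at most $C\ell_q^{1/2}$. If $\ell$ is large enough, $\mathcal Z_{jk}$ has $cN$ singular values above $c\ell_q$, and hence so does $\mathcal Z$. Since $\ell_q$ exceeds a fixed positive power of $\ell$, \eqref{Jb} follows.

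Finally, Lemma~\ref{nondeg} and \eqref{sv} show that $\mathcal H$ has $cN$ singular values above $c|H|$. For any $\cQ_0>0$ we therefore have
\begin{equation}\label{Hb}
\frac{|\det(\cQ_0+\ii\mathcal H)|}{\det\cQ_0}=\det\big(1+(\cQ_0^{-1/2}\mathcal H\cQ_0^{-1/2})^2\big)^{1/2}\ge\big(1+c|H|^2/\|\cQ_0\|^2\big)^{cN}.
\end{equation}
In our case $\|\cQ_0\|\le C(1+|J-1|^2)$. Multiplying \eqref{Jb} by \eqref{Hb} and decreasing $c$ gives the first bound in \eqref{bb}.\qed

\end{document}
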